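# Learning at the Edges: Purchase Shadows and the Minimax Regret of Queue Pricing at Every Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When purchases drive the state of a system, optimal prices vary even if all customers are alike, because the purchase shadow varies. This gives the seller more prices to learn, but it also supplies free price experiments. We determine the net effect for a single-server queue with buffer $K$ and an unknown $\beta$-smooth demand curve. For every $\beta\ge2$ and $K\le\sqrt T$, we find the minimax regret against the finite-horizon dynamic oracle, up to logarithmic factors. For smooth demand and large buffers, regret depends only on $T/K^3$, the order of the number of periods the stationary oracle spends with a full buffer. For $\beta\ge5/2$ and $K\ge T^{1/3}$, it is polylogarithmic, whereas static pricing costs $\sqrt T$. The main reason is that, away from the ends of the buffer, shadows absorb errors in the location and scale of valuations. One plug-in policy attains every regime.

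## 1 Introduction

A service provider who accepts an order today may have to refuse one tomorrow. The right price therefore depends on the workload as well as on the customer. Zou, Li and Zheng (2026) express this through the *purchase shadow*, the change in continuation value caused by a sale. They show that mean valuation, scale and shadow enter the optimal price through one scalar price map. For a fixed number of states and a one-step coverage condition, they learn this map with regret $\widetilde O(T^{(2\beta-1)/(4\beta-3)})$.

Their matching lower bound has zero shadows, so its difficulty comes entirely from covariates. We ask about the opposite case: **what does learning cost when the shadow is the only thing that moves the input of the price map?**

Shadows differ from covariates. A Bellman equation determines where they lie and how often each occurs, and both depend on the unknown demand. It is not clear in advance whether they make learning harder or easier.

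We answer the question for a single-server workload chain with identical customers. Shadows make learning harder than static pricing for small buffers and much easier for large ones. One formula gives the whole transition.

### 1.1 Main contributions

First, we characterize the minimax regret jointly in the horizon, buffer and smoothness. Put $N=T/K^3$. For $\beta\ge5/2$ and $K\ge T^{1/(2\beta)}$, it is
$$\widetilde\Theta(1+N^{\chi}),\qquad \chi=\max\Big\{\frac2{2\beta-3},\ \frac{4\beta-3}{8\beta-10}\Big\}.$$
Two different layers of rarely visited states produce the two exponents. They exchange dominance at $\beta_*=(17+\sqrt{57})/8\approx3.07$.

Second, we prove a sensitivity bound for the oracle that loses no factor of the mixing time. It also shows that location and scale errors act only through the empty and full states.

Third, we show that plug-in pricing is optimal in all regimes if its random perturbations shrink appropriately with the distance from those two states.

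### 1.2 Related literature

**Pricing with unknown valuations.** Static pricing has regret of order $\sqrt T$ (Kleinberg and Leighton, 2003; Broder and Rusmevichientong, 2012). Fan et al. (2026) obtain the sharp contextual rate, and our lower bound adapts their odd bumps centered at optimal prices. Chai et al. (2026) use feature diversity to learn the noise distribution during exploitation. Here shadows play that role. Perturbed plug-in pricing appears in den Boer and Zwart (2014).

**Queue pricing with known demand.** Low (1974) proves monotonicity of optimal prices. Kim and Randhawa (2018), Balseiro, Ma and Zhang (2023), and Qu and Varma (2026) relate the loss against a fluid bound to the local curvature of revenue. With a buffer $K$, this loss is of order $K^{-2}$ per period even for the oracle. Our regret can be far smaller, so a fluid comparison cannot establish it.

**Learning in service systems.** Chen, Liu and Hong (2020) learn a state-independent price. Chen, Hong and Liu (2026) learn queue-length thresholds for finitely many prices. Yang, Varma and Ying (2025) learn dynamic prices against a fluid benchmark. Our opening and closing phases borrow their coin toss between sampling and stabilizing, together with potential-gradient control in the spirit of Kanoria and Qian (2024).

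### 1.3 Organization and notation

Section 2 gives the model, Section 3 the policy, and Section 4 the guarantees. Section 5 concludes. All proofs are in the appendices.

Constants $C$ and those in $\lesssim,\asymp$ depend only on the class parameters $(\beta,L,\kappa,\mu)$. A subscript, as in $\lesssim_A$, permits further dependence. Tildes hide powers of $\log T$, and $T$ exceeds a constant throughout. We write $\Pi$ for clipping to $[0,1]$.

## 2 Model, oracle, and benchmark

### 2.1 Customers and purchase-driven workload

The observed state $S_t\in\{0,\dots,K\}$ counts outstanding orders. If $S_t<K$, the period is *open*. The seller then posts $p_t\in[0,1]$ and observes $Y_t=\mathbf 1\{V_t\ge p_t\}$. Valuations are independent, with an unknown common tail $D(p)=\mathbb P(V_t\ge p)$. If $S_t=K$, we set $p_t=1$ and $Y_t=0$. The state evolves by
$$S_{t+1}=\max\{S_t+Y_t-Z_t,0\},$$
where the $Z_t$ are independent Bernoulli variables with known mean $\mu$.

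The transitions are purchase-driven in the sense of Zou, Li and Zheng, with one mean and scale in all open states. Their coverage condition does not hold.

Regret is the largest expected value of $\sum_{t\le T}p_tY_t$ attainable when $D$ is known, minus the seller's. All results hold for every initial state.

### 2.2 Pricing regularity

Let $Q=D^{-1}$, and let $R(\lambda)=\lambda Q(\lambda)$ be the revenue at purchase probability $\lambda$.

**Assumption 1 (Smoothness).** $Q(0)=1$ and $Q(1)=0$. The function $Q$ has $\lfloor\beta\rfloor$ continuous derivatives bounded by $L$, where $\beta\ge2$. For noninteger $\beta$, the last is $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $L$.

**Assumption 2 (Revenue geometry and scarce capacity).** $-Q'\ge\kappa$, $-R''\ge\kappa$ and $R'(\mu)\ge\kappa$.

The last inequality says that the monopoly price would overload the server. Fix $\mu\in(0,1/2)$, $0<\kappa<1-2\mu$ and $L>1$, so that uniform valuations satisfy the inequalities strictly. The resulting class $\mathfrak Q$ is convex. Write $\mathcal R(T,K)$ for its minimax regret, and put $p_\circ=Q(\mu)$ and $c_\circ=R'(\mu)$.

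### 2.3 The stationary oracle and its shadows

For $e=(e_0,\dots,e_{K-1})$, set $e_{-1}=0$ and $\bar e_s=(1-\mu)e_s+\mu e_{s-1}$. Let $u(s)=-\sum_{i<s}e_i$. In state $s$, at purchase probability $\lambda$,
$$\mathbb E[u(S_{t+1})-u(S_t)]=\mu e_{s-1}-\lambda\bar e_s. \tag{2.1}$$

Put $W(c)=\max_\lambda\{R(\lambda)-c\lambda\}$. For the relative value $h(s)=-\sum_{i<s}a_i$, the Bellman equation reads
$$\rho=W(c_s)+\mu a_{s-1}\quad(s<K),\qquad \rho=\mu a_{K-1},\qquad c_s=\bar a_s. \tag{2.2}$$
The purchase shadow is $-c_s$. Let $\lambda_s$ attain $W(c_s)$, with $\lambda_K=0$. Let $p_s^*=Q(\lambda_s)$, and let $\pi$ be the stationary law under these prices.

The *depth* of state $s<K$ is $j_s=\min\{s+1,K-s\}$, and $j_K=1$.

**Proposition 1 (Geometry of the oracle).** *Equation (2.2) has a unique solution, and $0\le a_s\le1$. For $s<K$, $\lambda_s$ is bounded away from $0$ and $1$, and*
$$|\lambda_s-\mu|+K^{-1}\asymp j_s^{-1},\qquad \lambda_s-\lambda_{s+1}\asymp j_s^{-2}.$$
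*For all $s$, $\pi_s\asymp j_s^2/K^3$.*

## 3 The EDGE pricing policy

### 3.1 Accuracy at each depth

By Proposition 1, states of depth about $j$ use about $j$ prices. These are spaced $j^{-2}$ apart and lie within order $1/j$ of $p_\circ$. In $m$ periods they receive about $n_m(j)$ visits and support a regression bandwidth $w_m(j)$, where
$$n_m(j)=m(j/K)^3,\qquad w_m(j)=\operatorname{median}\big\{j^{-2},\ (j\,n_m(j))^{-1/(2\beta+1)},\ j^{-1}\big\}.$$
Maximizing over real $j$, define
$$r=r(T,K)=1\vee\max_{1\le j\le K}\min\Big\{\sqrt{j\,n_T(j)},\ \ n_T(j)\,w_T(j)^{2\beta-2}\Big\}. \tag{3.1}$$
The first entry is the cost of experimenting separately at each price. The second is the cost of relying on the variation that the shadows already provide. The policy aims for price accuracy
$$\epsilon_m(j)=\sqrt{r/n_m(j)}=\epsilon_m(1)\,j^{-3/2}.$$

### 3.2 Opening and closing the horizon

A *balancing rule* locates $p_\circ$ at the start and fills the buffer at the end. Given a horizon $n$ and a large constant $B$, put $y=K-s$, $\vartheta_t=1+(n-t)/B$ and
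$$\Phi_t(s)=-\log(s+B)-\log(y+B)+\frac{\sqrt{y^2+\vartheta_t^2}-\vartheta_t}{B}.$$
The rule keeps an estimate $\tilde p$, initially $1/2$. In each open period it tosses a fair coin.

- On heads, it posts $\tilde p$. On the $i$th such occasion it then updates $\tilde p\leftarrow\Pi(\tilde p+L(Y_t-\mu)/i)$.
- On tails, it posts $\Pi(\tilde p+14L\,\Phi_t'(S_t))$.

### 3.3 The complete policy

The edge-dithered greedy policy (EDGE) uses a large constant $A$ and $\ell=\lceil A'\log T\rceil$, where $A'$ is large depending on $A$.

**Algorithm 1 (EDGE).**

1. Run the balancing rule with horizon $\ell K^2$. Call its final estimate $\bar p$.
2. Post uniformly random prices in $\lceil\ell\log^5T\rceil$ open periods.
3. For $m=K^2,2K^2,4K^2,\dots$, choose a candidate $\widehat Q$, compute its oracle prices $\widehat p_s$, and run an epoch of $\ell m$ periods. In an open state $s$, post $\widehat p_s$ with probability $1/2$. Otherwise draw the price uniformly from
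$$\big\{p\in[0,1]:|p-\widehat p_s|\le3A\min\{\epsilon_m(j_s),j_s^{-2}\}\big\}.$$
4. When $K^2$ periods remain, interrupt the current step and run the balancing rule afresh with horizon $K^2$.

A *candidate* is a member of $\mathfrak Q$ that satisfies $|\widehat Q(\mu)-\bar p|\le1/K$ and
$$\Big|\sum_{t:\,p_t\in I}\{Y_t-\widehat D(p_t)\}\Big|\le\sqrt{4\,\#\{t:p_t\in I\}\log T} \tag{3.2}$$
for every interval $I$ with endpoints in $T^{-2}\mathbb Z$. Here $t$ ranges over past open periods. The policy takes the first candidate in a fixed countable dense subset of $\mathfrak Q$, or a default member if there is none.

## 4 Regret guarantees

### 4.1 Overall regret guarantee

**Theorem 1 (Minimax regret).** *For every $\beta\ge2$ and $1\le K\le\sqrt T$,*
$$C^{-1}r(T,K)-C\log^2T\ \le\ \mathcal R(T,K)\ \le\ C\{r(T,K)\log^3T+\log^6T\}.$$
*EDGE attains the upper bound.*

For $N=T/K^3\ge1$, the minimum in (3.1) has four pieces.

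| Depth $j$ | Value | Source of the loss |
|---|---|---|
| up to $N^{1/(8\beta-10)}$ | $N^{1/2}j^2$ | deliberate experiments |
| then up to $N^{1/(4\beta-2)}$ | $Nj^{7-4\beta}$ | gaps between oracle prices |
| then up to $N^{1/(2\beta-3)}$ | $(N^3j^{11-2\beta})^{1/(2\beta+1)}$ | sampling noise |
| beyond | $Nj^{5-2\beta}$ | undetectable features of demand |

For $N<1$, only the last piece occurs. Comparing the values at the breakpoints and at $j=K$ gives the following.

**Corollary 1.** *Let $K\le\sqrt T$, with $\chi$ and $\beta_*$ as in Section 1.1.*

1. *If $\beta\ge5/2$ and $K\ge T^{1/(2\beta)}$, then $r\asymp1+N^\chi$. In particular, regret is polylogarithmic for $K\ge T^{1/3}$.*
2. *If $\beta\le5/2$ and $K\ge T^{1/(2\beta)}$, then $r\asymp1+TK^{2-2\beta}$.*
3. *If $\beta\ge\beta_*$, then $r\asymp1+\min\{\sqrt{KT},N^\chi\}$ for every $K$.*

Thus $5/2$ is exactly the smoothness needed for polylogarithmic regret at $K=T^{1/3}$. As an example of the full transition, take $\beta=3$ and $K=T^x$.

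| $x$ | $[0,\frac1{17}]$ | $[\frac1{17},\frac3{19}]$ | $[\frac3{19},\frac16]$ | $[\frac16,\frac13]$ | $[\frac13,\frac12]$ |
|---|---|---|---|---|---|
| Exponent of $T$ | $\frac{1+x}2$ | $\frac{9(1-3x)}{14}$ | $\frac{3-4x}7$ | $\frac{2(1-3x)}3$ | $0$ |

Here the regret falls below the static order $\sqrt T$ once $x>2/27$.

### 4.2 Pricing loss along the state path

Following Zou, Li and Zheng, we measure decisions by their Bellman gaps. In an open state $s=S_t$, let
$$\Delta_t=W(c_s)-(p_t-c_s)D(p_t)\asymp(p_t-p_s^*)^2\asymp(D(p_t)-\lambda_s)^2.$$
Set $\Delta_t=0$ in state $K$, and put $\Gamma=\mathbb E\sum_{t\le T}\Delta_t$. The usual comparison of $\Gamma$ with regret loses the span of $h$. That span is of order $K$ and can exceed $r$. The balancing rule removes this loss.

**Proposition 2 (Finite-horizon comparison).** *For $K^2\le n\le T^2$, the balancing rule satisfies*
$$\mathbb E\sum_{t\le n}\Delta_t+\mathbb E(K-S_{n+1})\lesssim n/K^2+\log^2T.$$
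*For $n=\ell K^2$, it gives $|\bar p-p_\circ|<1/K$ with probability $1-O(T^{-3})$. Moreover, every policy satisfies*
$$\Gamma-C\log^2T\le\operatorname{Reg}_T\le\Gamma+\mathbb E(K-S_{T+1}).$$

### 4.3 Location–scale invariance and the proof argument

Replacing $V$ by $\sigma V+\alpha$ changes $R$ to $\sigma R+\alpha\lambda$. Replacing $c_s$ by $\sigma c_s+\alpha$ then preserves the purchase probabilities and every equation in (2.2) for $0<s\le K$, with a new $\rho$. Adding a constant to $R$ disturbs only the equation at $s=K$. Near $\mu$, these three changes can imitate any quadratic error in $R$.

To use this, take $Q,\widehat Q\in\mathfrak Q$ and put $E=\widehat R-R$. Let $\lambda_s^\tau$ be the oracle purchase probabilities of $(1-\tau)Q+\tau\widehat Q$.

**Proposition 3 (Sensitivity of the oracle).** *The path $\lambda_s^\tau$ is continuously differentiable. Fix $\tau$, and let $F(\lambda)=f_0+f_1(\lambda-\mu)+f_2(\lambda-\mu)^2$. Suppose that $|f_0|+|f_1|\le\zeta$ and, for all $s<K$,*
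$$|f_2|\,j_s^{1-\min(\beta,3)}+j_s|(E-F)(\lambda_s^\tau)|+|(E-F)'(\lambda_s^\tau)|\le\zeta j_s^{-3/2}. \tag{4.1}$$
*Then $|d\lambda_s^\tau/d\tau|\lesssim\zeta j_s^{-3/2}$ for all $s<K$.*

The upper bound is an induction over epochs. Accurate prices produce a suitable regression design, the design gives (4.1), and Proposition 3 gives more accurate prices. The lower bound hides bumps at a single depth and shows that a low-regret seller must keep visiting that depth.

## 5 Conclusion

Purchase shadows change the statistical difficulty of pricing even when customers are identical. In a queue with scarce capacity, they create the experimental design and absorb location and scale errors. For smooth demand and large buffers, the remaining cost is determined by rarely visited states near the edges.

Our policy uses $\mu$ and the class constants, and we make no claim about the computational cost of finding a candidate. We have not determined the exact logarithmic factors or treated delay-sensitive valuations.

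# Appendices

## A Structure of the oracle

### A.1 The Poisson equation

Consider any stationary purchase probabilities $\lambda_s\in(0,1)$ for $s<K$, with $\lambda_K=0$ and stationary law $\pi$. Put $(\mathcal Le)_s=\mu e_{s-1}-\lambda_s\bar e_s$. Detailed balance gives
$$J_s:=(1-\mu)\lambda_s\pi_s=\mu(1-\lambda_{s+1})\pi_{s+1}.$$
Hence $\pi_s(\mathcal Le)_s=J_{s-1}e_{s-1}-J_se_s$. So $\mathcal Le$ has $\pi$-mean zero, and $\mathcal Le=\pi f-f$ has the unique solution
$$e_s=J_s^{-1}\sum_{i\le s}\pi_i(f_i-\pi f)=-J_s^{-1}\sum_{i>s}\pi_i(f_i-\pi f). \tag{A.1}$$
This is the standard birth–death formula. Call the chain *regular* if its open-state probabilities are bounded away from $0$ and $1$ and $\pi_s\asymp j_s^2/K^3$.

**Lemma 1.** *Let the chain be regular. For $j\in[1,K]$, put $g_s=\min\{1,j/j_s\}^2$, so that $\sum_sg_s\lesssim j$.*

- *(a) If $|f_s|\le j_s^{-5/2}$, then $|e_s|\lesssim j_s^{-3/2}$.*
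- *(b) If $f=g^2$, then $\pi f\lesssim(j/K)^3$ and $|e_s|\lesssim jg_s$.*
- *(c) If $f$ is the indicator of a state $s'$ with $j_{s'}\asymp j$, then $|e_s|\lesssim g_s$.*

*Proof.* In (a) and (b), use the shorter sum in (A.1), which has $j_s$ terms. In (a), $|\pi f|\lesssim K^{-5/2}$, so the sum is $O(K^{-3}j_s^{1/2})$. In (b), direct summation bounds $\pi f$, and the sum is $O(K^{-3}\min\{j,j_s\}^3)$. Divide by $J_s\asymp j_s^2/K^3$.

In (c), $|e_s|$ equals $\pi_{s'}/J_s$ times the mass on the side of the edge $(s,s+1)$ that does not contain $s'$. If $j_s\ge j_{s'}$, bound this mass by one. Otherwise it is $O(j_s\pi_s)$, and $j_s\pi_{s'}\lesssim1$. ∎

### A.2 Proof of Proposition 1

*Existence.* Prices $0$ and $1$ connect all states in finite expected time. The discounted optimal values therefore have span bounded uniformly in the discount factor, and a vanishing-discount limit solves (2.2).

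In any solution, $\rho$ is the optimal long-run revenue. Long-run sales are at most $\mu$, and $R(\lambda)\le R(\mu)+c_\circ(\lambda-\mu)$. Hence $\rho>0$ and $\gamma:=\mu p_\circ-\rho\ge0$.

*Increments.* Put $d_s=a_s-a_{s-1}$ and $G(c)=W(c)+\mu c-\mu p_\circ\ge0$. Equation (2.2) becomes
$$\mu(1-\mu)d_s=G(c_s)+\gamma.$$
Thus $a$ is nondecreasing, and all $a_s$ and $c_s$ lie in $[0,p_\circ]$. We have $R'(0)=1\ge p_\circ+\kappa\mu$ and $R'(1)\le-\kappa$. So $\lambda_s=(R')^{-1}(c_s)$ is bounded away from $0$ and $1$. Also $G(c)\asymp(c-c_\circ)^2$ on $[0,p_\circ]$. With $q_s=\sqrt{(c_s-c_\circ)^2+\gamma}$, this gives $d_s\asymp q_s^2$.

For $s\le K-2$, subtracting consecutive equations gives $\mu d_s=\lambda_s'(c_{s+1}-c_s)$ for some $\lambda_s'\in[\lambda_{s+1},\lambda_s]$. Since $c_{s+1}-c_s=\mu d_s+(1-\mu)d_{s+1}$,
$$\mu(1-\lambda_s')d_s=(1-\mu)\lambda_s'd_{s+1}. \tag{A.2}$$
Hence $d_s\asymp d_{s+1}\asymp c_{s+1}-c_s$. All $d_s$ are positive, because they sum to $\rho/\mu$.

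*Size of $q_s$.* At the two ends, $c_0=(1-\mu)d_0$ and $c_{K-1}=p_\circ-\gamma/\mu-\mu d_{K-1}$. Since $c_\circ\ge\kappa$ and $p_\circ-c_\circ\ge\kappa\mu$, we get $q_0,q_{K-1}\gtrsim1$. Moreover,
$$|q_{s+1}^{-1}-q_s^{-1}|\le\frac{c_{s+1}-c_s}{q_sq_{s+1}}\lesssim1.$$
Therefore $q_s\gtrsim1/j_s$.

Conversely, the states with $q_s\in[x,2x]$ have values $c_s$ within $2x$ of $c_\circ$ and separated by $\gtrsim x^2$. Summing dyadically gives $\#\{s:q_s\ge x\}\lesssim1/x$. Since $c_s$ increases, at least $j_s$ states $i$ satisfy $q_i\ge q_s$. Hence $q_s\lesssim1/j_s$, and in particular $\gamma\lesssim K^{-2}$. Both claims about $\lambda_s$ follow.

*Stationary law.* By (A.2) and detailed balance,
$$\frac{\pi_{s+1}d_{s+1}}{\pi_sd_s}=\frac{\lambda_s(1-\lambda_s')}{\lambda_s'(1-\lambda_{s+1})}\in\Big[\frac{1-\lambda_s}{1-\lambda_{s+1}},\ \frac{\lambda_s}{\lambda_{s+1}}\Big].$$
Both bounds telescope, so $\pi_sd_s\asymp\pi_0d_0$. Also $\pi_K\asymp\pi_{K-1}$. Normalizing gives $\pi_s\asymp j_s^2/K^3$.

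*Uniqueness.* Another solution $a'$ has the same $\rho$ and satisfies $\mathcal L(a'-a)\le0$. This vector has $\pi$-mean zero, so it vanishes. By (A.1), $a'=a$. ∎

### A.3 Proof of Proposition 3

The path stays in $\mathfrak Q$. The Jacobian of (2.2) in $(\rho,a)$ is $(x,e)\mapsto\mathcal Le-x\mathbf 1$, which is invertible by (A.1). Uniqueness and the implicit function theorem give continuous differentiability.

Suppress $\tau$, so that $R$ and $\mathcal L$ refer to the current model. Differentiating (2.2) and $R'(\lambda_s)=c_s$ gives
$$(\mathcal L\dot a)_s=\dot\rho-E(\lambda_s)\quad(s\le K),\qquad R''(\lambda_s)\dot\lambda_s=\dot c_s-E'(\lambda_s)\quad(s<K). \tag{A.3}$$

Choose $\sigma,\alpha_1,\alpha_0$ so that $\sigma R+\alpha_1\lambda+\alpha_0$ has quadratic Taylor polynomial $F$ at $\mu$. Then $|\sigma|\lesssim|f_2|$, and all three coefficients are $O(\zeta)$. Put $H=E-\sigma R-\alpha_1\lambda-\alpha_0$. By (4.1), Taylor's theorem and $|\lambda_s-\mu|\lesssim1/j_s$,
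$$|H(\lambda_s)|\lesssim\zeta j_s^{-5/2},\qquad |H'(\lambda_s)|\lesssim\zeta j_s^{-3/2}.$$

Set $e_s=\dot a_s-\sigma a_s-\alpha_1$ for $0\le s<K$. We have $(\mathcal La)_s=\rho-R(\lambda_s)$, and $(\mathcal L\mathbf 1)_s=\mu-\lambda_s$ for $s\ge1$. Therefore, for $0<s<K$,
$$(\mathcal Le)_s=(\dot\rho-\sigma\rho-\alpha_1\mu-\alpha_0)-H(\lambda_s).$$
At $s=0$ and $s=K$, $(\mathcal Le)_s$ equals the same constant plus $O(\zeta)$. Lemma 1(a) gives $|e_s|\lesssim\zeta j_s^{-3/2}$.

Finally, $\dot c_s-E'(\lambda_s)=\bar e_s-H'(\lambda_s)-\mu\alpha_1\mathbf 1\{s=0\}$. Substitute this in (A.3). ∎

## B The balancing rule

**Proof of Proposition 2.** *Estimation.* We use Proposition 1 of Rakhlin, Shamir and Sridharan (2012). It concerns projected stochastic gradient descent on an $\alpha$-strongly convex function, with steps $1/(\alpha i)$ and stochastic gradients bounded by one. For $n\ge4$ and $\delta<1/e$, with probability at least $1-\delta$, every iterate $i\le n$ has squared error at most $\{624\log(\log n/\delta)+1\}/(\alpha^2i)$.

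Apply it to $p\mapsto\int_0^p(\mu-D)$, with $\alpha=1/L$ and $\delta=T^{-3}$. Each iterate is used for two open periods on average, so
$$\mathbb E\sum_{t\text{ open}}(\tilde p-p_\circ)^2\lesssim\log^2T.$$
Any two consecutive periods contain an update with conditional probability at least $\mu/2$. Thus $\ell K^2$ periods contain $\gtrsim\ell K^2$ updates with probability $1-T^{-3}$. For large $A'$, this proves the claim about $\bar p$.

*Drift.* At $s=S_t$, write $\Phi_t'=-v_1+v_2-v_3$, where
$$v_1=\frac1{s+B},\qquad v_2=\frac1{y+B},\qquad v_3=\frac y{B\sqrt{y^2+\vartheta_t^2}}.$$
Put $\Sigma=v_1^2+v_2^2+v_3^2$. Differentiation gives $\Phi_t(s)-\Phi_{t-1}(s)\le v_3^2$. Within distance one of $s$, it also gives $\Phi_t''\le4v_1^2+4v_2^2+1/(B\vartheta_t)$. Conditionally on the past,
$$\mathbb E[\Phi_t(S_{t+1})-\Phi_{t-1}(S_t)]\le\Phi_t'\,\mathbb E[S_{t+1}-S_t]+2\Sigma+\frac1{B\vartheta_t}.$$

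Take $B$ large enough that $p_\circ+14L\Phi_t'\in[0,1]$ and $\mu B\ge6$. Since $D'\le-1/L$, the first term on the right is at most $-6(\Phi_t')^2+C(\tilde p-p_\circ)^2$ for $0<s<K$. At $s=0$, reflection only lowers it, because $\Phi_t'\le0$. At $s=K$, it equals $-\mu\Phi_t'\le-6(\Phi_t')^2$, because $0\le\Phi_t'\le1/B$.

Since $\min(v_1,v_2)\le2/K$ and $v_2v_3\le1/(B\vartheta_t)$,
$$(\Phi_t')^2\ge\Sigma/2-8/K^2-2/(B\vartheta_t).$$
The expected increment is therefore at most
$$-\Sigma+C\big\{K^{-2}+(B+n-t)^{-1}+(\tilde p-p_\circ)^2\mathbf 1\{s<K\}\big\}.$$

Sum over $t$. The logarithmic part of $\Phi$ varies by $O(\log T)$. Its last term is at most one initially and at least $(K-S_{n+1}-1)/B$ finally. In open periods, $\Delta_t\lesssim(p_t-p_\circ)^2+j_s^{-2}\lesssim\Sigma+(\tilde p-p_\circ)^2$. This proves the first claim.

*Benchmark.* By (2.1) and (2.2), any policy earns
$$T\rho+h(S_1)-h(K)-\Gamma-\mathbb E[h(S_{T+1})-h(K)],$$
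and $0\le h(s)-h(K)\le K-s$. This gives the upper comparison. For the lower one, the oracle may post $p_s^*$ until $K^2$ periods remain and then use the balancing rule. Its last two terms are then $O(\log^2T)$. ∎

## C Proof of the upper bound

### C.1 Interpolation

Apply the Azuma–Hoeffding inequality and take a union over intervals and sample counts. With probability $1-O(T^{-3})$, the true $Q$ then satisfies every nonempty candidate constraint strictly, at all times. Work on this event. Let $E=\widehat R-R$ for any candidate, and put $k=\lceil\beta\rceil$.

**Lemma 2.** *Let $w\gtrsim1/T$, and let $J\subseteq[0,1]$ be an interval of length at least $2kw$. Suppose that every subinterval of length $w$ contains at least $z^{-2}\log T$ past quotes. Whenever $Q(\lambda)\in J$,*
$$|E^{(i)}(\lambda)|\lesssim(w^\beta+z)w^{-i}\qquad(0\le i\le\lfloor\beta\rfloor).$$

*Proof.* Take $k$ such subintervals within $2kw$ of $Q(\lambda)$, separated by $w$, and round them outward to the grid. By (3.2) and continuity, each contains a price $p$ with $|\widehat D(p)-D(p)|\le4z$. At that price, $|E(D(p))|\lesssim z$.

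These $k$ nodes $D(p)$ are separated by $\gtrsim w$ and lie within $O(w)$ of $\lambda$. The degree-$(k-1)$ Taylor polynomial of $E$ at $\lambda$ is $O(w^\beta+z)$ at each node. Lagrange interpolation bounds its coefficients. The case $i=\beta$ is immediate from Assumption 1. ∎

After Step 2, apply Lemma 2 with $w=1/(2k\log T)$ and $z=\log^{-2}T$, and use the constraint at $\mu$. With probability $1-O(T^{-2})$, every later candidate satisfies
$$|E(\lambda)|\lesssim K^{-1}+|\lambda-\mu|/\log T. \tag{C.1}$$
By Proposition 1, it follows that $|\widehat p_s-p_s^*|\lesssim1/j_s$.

### C.2 Visits during an epoch

Condition on the start of an epoch at which (C.1) holds. During the epoch, the state is a Markov chain whose purchase probabilities are bounded away from $0$ and $1$. They differ from the candidate's $\widehat\lambda_s$ by
$$O\big(K^{-1}+(j_s\log T)^{-1}+Aj_s^{-2}\big).$$
These errors sum to $O(A)$. By detailed balance and Proposition 1 for $\widehat Q$, the chain is regular, with constants depending on $A$.

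Let $\pi'$ be its stationary law, and let $U_s$ count visits to $s$ in $b$ periods. By (2.1) and Lemma 1(c), from any initial state,
$$|\mathbb EU_s-b\pi_s'|\lesssim_Aj_s. \tag{C.2}$$
Choose $b\asymp_AK^3/j_s$ so that $x=b\pi_s'\ge1$ and $\mathbb EU_s\in[x/2,2x]$. The Markov property gives $\mathbb EU_s^2\le8x^2$. By the Paley–Zygmund inequality, $U_s\ge x/4$ with probability at least $1/128$.

Split the epoch into blocks of length $b$ and apply a Chernoff bound. Then apply Chernoff bounds to the independent price draws at successive visits. With probability $1-O(T^{-2})$, the following holds.

> **(V)** Let $s$ be an open state with $\ell mj_s\ge C_AK^3\log T$. Then $\widehat p_s$ is posted $\gtrsim_A\ell\,n_m(j_s)/j_s$ times. The same bound holds for every subinterval of its perturbation window that has at least a $1/(12kA)$ share of the window.

### C.3 The induction

We show that, in the epoch indexed by $m$,
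$$|\widehat p_s-p_s^*|\le A\,\epsilon_m(j_s)\qquad(s<K). \tag{C.3}$$
For $m=K^2$ we have $\epsilon_m(j)\ge1/j$, so (C.3) follows from (C.1) for large $A$.

Assume (C.3) and (V) for a completed epoch, and drop the subscript $m$. Let $E$ refer to the next candidate. We take $A'$ large enough to absorb the dependence on $A$ in (V). **The implicit constants in the error bounds below are then independent of $A$.**

*Step 1: information supplied by the shadows.* Let $C_1$ be such that $|\lambda_s-\mu|\le C_1/j_s$ throughout $\mathfrak Q$. Suppose $j\in[1,K]$, $n(j)\ge j^2$ and $w\in[j^{-2},j^{-1}]$. We claim that, for $|\lambda-\mu|\le C_1/j$,
$$|E^{(i)}(\lambda)|\lesssim\big\{w^\beta+(jw\,n(j))^{-1/2}\big\}w^{-i}. \tag{C.4}$$

This is trivial for bounded $j$. For larger $j$, let $J$ be a sufficiently wide $O(1/j)$-neighborhood of $p_\circ$. By Proposition 1, the prices $\widehat p_s$ cover $J$ with gaps $O(j^{-2})$, and those in $J$ have depth $\gtrsim j$. Every subinterval of length $w+Cj^{-2}\le2/j$ therefore contains $\gtrsim wj^2$ of them. By (V), it contains at least $jw\,n(j)\log T$ quotes. Lemma 2 gives (C.4).

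Put $j_*=\max\{1,n(1)^{1/(2\beta-3)}\}$. If $j_*>1$ and $j\le j_*$, then $n(j)\ge j^{2\beta}$ and $w(j)\ge(jn(j))^{-1/(2\beta+1)}$. Hence, for $j\le\min(j_*,K)$,
$$|E^{(i)}(\lambda)|\lesssim w(j)^{\beta-i}\qquad(|\lambda-\mu|\le C_1/j). \tag{C.5}$$
If $j_*=1$, this bound is trivial.

*Step 2: information supplied by the perturbations.* Call a depth *free* if $w(j)^{\beta-1}\le\epsilon(j)$, and *paid* otherwise. Both entries in (3.1) increase with the horizon, and $m\le T$. So a paid depth satisfies
$$nw^{2\beta-2}>r\ge\sqrt{jn},$$
and hence $nw^{4\beta-4}>j$. If $w>j^{-2}$, then $nw^{4\beta-4}\le nw^{2\beta}\le1/(jw)<j$, a contradiction. At a paid depth, therefore,
$$w=j^{-2},\qquad\epsilon<j^{-2},\qquad n/j\ge\epsilon^{-4},\qquad n>j^{8\beta-7}\ge j^{2\beta}.$$
In particular $j<j_*$. All depths from $j_*$ onward are thus free and have $w=1/j$, so
$$j^{1-\beta}\le\epsilon(j)\qquad(j_*\le j\le K). \tag{C.6}$$

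At a paid state, the perturbation radius is $3A\epsilon$. By (C.3), the window contains all feasible prices within $2A\epsilon$ of $p_s^*$. Apply (V) and Lemma 2 with bandwidth $\epsilon/(2k)$ and $z=\epsilon^2$. This gives $|E|\lesssim\epsilon^2\le\epsilon/j$ and $|E'|\lesssim\epsilon$ within $2A\epsilon/L$ of $\lambda_s$.

*Step 3: checking (4.1).* Follow the path from $Q$ to the next candidate for as long as $|\lambda_s^\tau-\lambda_s|\le2A\epsilon(j_s)/L$ at every paid state. By (C.5) at free depths and Step 2 at paid depths,
$$j_s|E(\lambda_s^\tau)|+|E'(\lambda_s^\tau)|\lesssim\epsilon(j_s)\qquad(j_s<j_*). \tag{C.7}$$
If $j_*>K$, take $F=0$. Then (4.1) holds with $\zeta\lesssim\epsilon(1)$.

Otherwise, let $F$ be the quadratic Taylor polynomial of $E$ at $\mu$. By (C.5) and (C.6) at $j_*$,
$$|f_i|\lesssim j_*^{i-\beta}\le\epsilon(j_*)j_*^{i-1}.$$
There are three cases.

- If $j\le j_*$, then $\sum_i|f_i|j^{1-i}\lesssim\epsilon(j_*)j_*/j\le\epsilon(j)$. Together with (C.7), this handles depths below $j_*$. At $j=1$, it also bounds $|f_0|+|f_1|$.
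- If $j\ge j_*$ and $\beta\le3$, Taylor's theorem bounds the left side of (4.1) by $Cj^{1-\beta}\le C\epsilon(j)$.
- If $j\ge j_*$ and $\beta>3$, then (C.5) with $i=3$ bounds it by $Cj_*^{3-\beta}j^{-2}\le C\epsilon(j_*)(j_*/j)^2\le C\epsilon(j)$.

So (4.1) again holds with $\zeta\lesssim\epsilon(1)$. Proposition 3 gives $|\lambda_s^\tau-\lambda_s|\le C\epsilon(j_s)$. For $A>CL$, the stopping condition is never reached, and this bound holds at $\tau=1$.

*Step 4: conversion to prices.* The new price error is $O(\epsilon(j_s)+|E(\lambda_s)|)$. For $j=j_s<j_*$, use (C.7). For $j\ge j_*$ with $n(j)\ge j^2$, take $w=1/j$ in (C.4). By (C.6) and $r\ge1$,
$$|E(\lambda_s)|\lesssim j^{-\beta}+n(j)^{-1/2}\lesssim\epsilon(j).$$
If $n(j)<j^2$, then $\epsilon(j)>1/j$ and (C.1) suffices.

The new error is thus at most $C\epsilon_m(j_s)=C\sqrt2\,\epsilon_{2m}(j_s)$. This closes the induction for large $A$.

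### C.4 Whole-horizon aggregation

Under (C.1) and (C.3), an epoch's gap in state $s$ is $\lesssim_A\min\{\epsilon_m(j_s),1/j_s\}^2$. By (C.2), its expected total gap is
$$\lesssim_A\sum_s\Big(\frac{\ell mj_s^2}{K^3}\,\epsilon_m(j_s)^2+\frac1{j_s}\Big)\lesssim\ell r\log T.$$
There are $O(\log T)$ epochs. Step 2 of the algorithm costs $O(\log^6T)$, and all failure events together cost $O(1)$. Proposition 2 handles Steps 1 and 4 and converts gaps to regret. ∎

## D Proof of the lower bound

Fix $j\in[1,K]$, and write $n=n_T(j)$ and $v=w_T(j)$. Set
$$w=\eta_1v,\qquad\theta=\eta_2\min\{v^{\beta-1},(j/n)^{1/4}\}.$$
The small constant $\eta_1$ is chosen first, and then $\eta_2$. We show that every policy has $\Gamma\gtrsim n\theta^2$ on some instance, provided that $n\theta^2\ge1$. By (3.1) and Proposition 2, this proves the lower bound.

### D.1 The instances

Let $\lambda_s^0$, $c_s^0$ and $p_s^0$ describe the oracle for $Q_0(\lambda)=1-\lambda$. Let $\mathcal S=\{\lfloor j/4\rfloor,\dots,\lfloor j/2\rfloor\}$. Choose a maximal $2w$-separated subset $\nu_1,\dots,\nu_M$ of $\{\lambda_s^0:s\in\mathcal S\}$, and put
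$$\mathcal G_i=\{s\in\mathcal S:|\lambda_s^0-\nu_i|\le w/4\}.$$

Take a smooth $\varphi$ supported in $(-1,1)$, with $\varphi(x)=x$ on $[-1/2,1/2]$. For $\omega\in\{-1,1\}^M$, define
$$Q_\omega(\lambda)=1-\lambda+\theta w\sum_i\omega_i\varphi\big((\lambda-\nu_i)/w\big).$$
The bumps have disjoint supports inside $(0,1)$, and $\theta w^{1-\beta}\le\eta_2\eta_1^{1-\beta}$. Hence $Q_\omega\in\mathfrak Q$.

For small $\eta_1$, every $\lambda$ in a bump satisfies $|\lambda-\mu|+1/K\asymp1/j$. So, in *any* model of $\mathfrak Q$, an oracle probability $\lambda_s$ can lie in a bump only if $j_s\asymp j$.

Put $E=R_\omega-R_0$. Along the path from $Q_0$ to $Q_\omega$, it follows that $|E(\lambda_s^\tau)|\lesssim\theta w(j/j_s)^{5/2}$. By (A.3) and Lemma 1(a),
$$|c_s^\omega-c_s^0|\le C\theta wj\le C\eta_1\theta\qquad(j_s\asymp j),$$
with $C$ independent of $\eta_1$. The first-order conditions give
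$$2(\lambda_s^\omega-\lambda_s^0)=E'(\lambda_s^\omega)-(c_s^\omega-c_s^0).$$
Thus $|\lambda_s^\omega-\lambda_s^0|\lesssim\theta$ at these depths. For $s\in\mathcal G_i$, the point $\lambda_s^\omega$ lies in the linear part of bump $i$, where $E'(\lambda)=\theta\omega_i(2\lambda-\nu_i)$. Since $p_s^\omega=1-\lambda_s^\omega+O(\theta w)$, a small $\eta_1$ ensures
$$\omega_i(p_s^0-p_s^\omega)\gtrsim\theta\qquad(s\in\mathcal G_i). \tag{D.1}$$

Fix $\eta_1$. Later constants may depend on it, but not on $\eta_2$. The spacing in Proposition 1 gives $M\gtrsim1/(jv)$ and $|\mathcal G_i|\gtrsim j^2v$.

### D.2 A good policy cannot avoid this depth

We may assume that $\Gamma\le n\theta^2$ under every $\omega$, since otherwise we are done. Fix $\omega$ and use its oracle chain. With $g$ as in Lemma 1, put $X=\mathbb E\sum_tg_{S_t}^2$.

Suppose that the Poisson solution for $f$ satisfies $|e_s|\le bg_s$. By (2.1),
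$$\sum_t\{f(S_t)-\pi f\}=u(S_1)-u(S_{T+1})-\sum_{t\text{ open}}\{D(p_t)-\lambda_{S_t}\}\bar e_{S_t}+\text{martingale}.$$
The martingale increments are $O(bg_{S_t})$. Cauchy–Schwarz gives
$$\mathbb E\Big|\sum_t\{f(S_t)-\pi f\}\Big|\lesssim b\big\{j+\sqrt{X(1+\Gamma)}\big\}.$$

Note that $j\theta\le\eta_2$ and $j^2\le j^2n\theta^2\le\eta_2^2n$. For $f=g^2$, Lemma 1(b) gives $X\lesssim n+j^2+j\sqrt{Xn\theta^2}$. Hence $X\lesssim n$.

For the indicator of $s\in\mathcal S$, Lemma 1(c) now shows that the visit count satisfies
$$\mathbb E|U_s-T\pi_s|\lesssim j+n\theta\lesssim\eta_2n/j,$$
while $T\pi_s\asymp n/j$. Sum over $s\in\mathcal G_i$ and apply Markov's inequality. For small $\eta_2$, each $\mathcal G_i$ receives $\gtrsim njv$ visits with probability at least $7/8$.

### D.3 Information and testing

Put $\xi(\lambda)=w\sum_i|\varphi((\lambda-\nu_i)/w)|$, an $O(1)$-Lipschitz function. Flipping $\omega_i$ changes the purchase probability at $p$ only if $D_\omega(p)$ lies in bump $i$, and then by $O(\theta\,\xi(D_\omega(p)))$. In that case both probabilities are bounded away from $0$ and $1$.

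Let $\mathrm{KL}_i$ be the divergence between the transcript laws under $\omega$ and under $\omega$ with sign $i$ flipped. Transitions given purchases do not depend on $\omega$. By the chain rule,
$$\sum_i\mathrm{KL}_i\lesssim\theta^2\,\mathbb E\sum_t\xi(D_\omega(p_t))^2\lesssim\theta^2\Big\{\Gamma+\mathbb E\sum_t\xi(\lambda_{S_t}^\omega)^2\Big\}.$$
Only states with $j_s\asymp j$ contribute to the last sum. They receive $O(X)=O(n)$ expected visits. There are two cases.

- If $v=j^{-2}$, then $\xi$ vanishes at every $\lambda_s^0$. Thus $\xi(\lambda_s^\omega)\lesssim\theta$, and $\sum_i\mathrm{KL}_i\lesssim n\theta^4\le\eta_2^4j\lesssim\eta_2^4M$.
- Otherwise $v\le(jn)^{-1/(2\beta+1)}$. Since $\xi\lesssim v$ and $\theta\le v$, we get $\sum_i\mathrm{KL}_i\lesssim\eta_2^2nv^{2\beta}\le\eta_2^2/(jv)\lesssim\eta_2^2M$.

Choose $\eta_2$ so that the average divergence is at most $1/8$, and let $\omega$ be uniform. By Pinsker's and Jensen's inequalities, any estimator of the signs has average error probability at least $3/8$.

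Estimate $\omega_i$ by $+1$ exactly when at least half the quotes in $\mathcal G_i$ lie below the corresponding $p_s^0$. By (D.1), an error forces a gap $\gtrsim\theta^2$ on at least half the visits to $\mathcal G_i$. Averaged over $i$ and $\omega$, with probability at least $3/8-1/8$ there is an error and there are $\gtrsim njv$ visits. The average of $\Gamma$ over $\omega$ is therefore
$$\gtrsim M\cdot njv\cdot\theta^2\gtrsim n\theta^2.\qquad∎$$
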